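# Identification of Dose–Response Functions from Bunching in Several Treatments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caetano, Caetano, Goff and Nielsen (2025) use bunching at zero to identify the marginal effect of an endogenous treatment at zero. Effects at positive doses require, in their design, an analytic selection function. We ask what bunching identifies when several treatments are chosen jointly. It can then identify the entire dose–response function, with no instrument and with a selection function that is merely smooth, because a corner solution for one treatment puts a kink in the demand for the others at every dose. We characterize the identified set exactly. Under conditions on preferences, it is a single point if no term of the dose–response function involves a treatment together with all those that interact with it in utility. For complements, this condition is also necessary. In particular, if all $d$ treatments interact in utility, it suffices to exclude the $d$-way interaction from the outcome. For additive effects we give a closed form.

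## 1 Introduction

This paper asks what bunching identifies when the treatment is one of several that people choose together. We show that it can identify causal effects at every dose, including doses far from any mass point.

Our starting point is Caetano, Caetano, Goff and Nielsen (2025), henceforth CCGN. They consider one endogenous treatment with a mass point, such as smoking during pregnancy. All nonsmokers receive the same dose, so differences in expected birth weight among them reflect selection alone. CCGN recover the distribution of these differences by deconvolution and obtain from it the marginal effect of smoking at zero. To reach positive doses, they assume that the selection function is real analytic and sum its Taylor series. Smoothness alone would not do, since a bump located away from zero can be moved from the selection function to the dose–response function without changing the data.

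Now suppose that mothers also choose how much to drink, and that drinking changes the marginal utility of smoking. Consider those who smoke ten cigarettes a day and are on the margin of abstaining from alcohol. On one side of this margin, a stronger taste for alcohol raises drinking and thereby moves smoking. On the other side, it moves neither. The corner solution for alcohol thus puts a kink in the demand for cigarettes at a dose of ten, and likewise at every other dose. The running variable is unobserved among abstainers, but a multivariate form of the CCGN argument recovers the kinks in demand and in the outcome, up to a common scale.

We draw three conclusions. First, when effects are additive, the marginal effect of each treatment at each dose has a closed form (Theorem 4.1). Second, in a smooth model, two dose–response functions are observationally equivalent exactly when their difference, evaluated at the chosen doses, is a smooth function of tastes (Theorem 4.2). Third, additivity is far stronger than needed. Our main result, Theorem 4.3, implies that arbitrary interactions among $r$ treatments are identified if each treatment interacts in utility with at least $r$ others. For complements, this condition is necessary as well.

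The approach has four main requirements. There is one unobserved taste per treatment, entering an otherwise unknown utility function linearly. As in CCGN, the idiosyncratic part of the outcome is independent of tastes among people who choose the same doses. We observe $d-1$ predetermined covariates that satisfy the same independence condition, although these can be dispensed with when demand is linear. Finally, the results on interactions rule out selection on gains and restrict the form of utility. Our assumptions therefore do not nest those of CCGN.

The use of bunching in a treatment to detect endogeneity is due to Caetano (2015), and Caetano and Maheshri (2018) use it for testing with several treatments. Caetano, Caetano and Nielsen (2024) correct for endogeneity under functional form and distributional restrictions. Recent work on bunching at tax kinks concerns responses local to the kink (Goff, 2022; Huang, 2026). Our choice model belongs to the Kuhn–Tucker demand literature (Wales and Woodland, 1983; Lee and Pitt, 1986), and the substitution formula we use is that of Tobin and Houthakker (1950). Dividing a kink in outcomes by a kink in treatment is the idea of the regression kink design (Card et al., 2015). Caetano and Escanciano (2021) also use separability to obtain many marginal effects from little variation, but they require an instrument. To our knowledge, it has not been shown before that bunching identifies a whole dose–response function without parametric or analytic restrictions on that function or on selection.

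Section 2 sets out the model. Section 3 treats the doses at which some treatment is zero, and Section 4 treats all other doses. Section 5 concludes. Proofs are in the Appendix.

## 2 Several treatments with corner solutions

We observe doses $X\in\mathbb R^d_+=[0,\infty)^d$, an outcome $Y=Y(X)$, and a vector $Z$ of covariates that the treatments do not affect. Write $W=(Y,Z)$. Each person has an unobserved taste vector $U\in\mathbb R^d$, and we let
$$G(x,u)=\mathbb E[Y(x)\mid U=u],\qquad \zeta(u)=\mathbb E[Z\mid U=u].$$

A function on $\mathbb R_+^d$ is $C^k$, smooth ($C^\infty$) or analytic if it extends as such to an open neighborhood. It is *$k$-flat* on a set if it and its partial derivatives up to order $k$ vanish there, and *flat* if this holds for all $k$. We write $e_j$ for the $j$th unit vector and $\partial_A=\prod_{i\in A}\partial_i$. An object is identified if all structures that satisfy the maintained assumptions and generate the observed law of $(X,W)$ agree on it.

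**Assumption 1** (Choice and continuity). *The following hold:*

*(i) $X=\chi(U)$, where $\chi(u)=\arg\max_{x\in\mathbb R_+^d}\{u\cdot x-c(x)\}$.*

*(ii) The unknown function $c$ is $C^2$, its Hessian $Q(x)$ is positive definite, and $c(x)/|x|\to\infty$ as $|x|\to\infty$.*

*(iii) $U$ has a continuous, strictly positive density $f_U$, and $G$ and $\zeta$ are $C^1$.*

The doses are a function of the confounder $U$. The model therefore leaves no room for an instrument, and adjusting for $U$ would be impossible even if it were observed.

By the Kuhn–Tucker conditions,
$$\chi(u)=x\iff u=\nabla c(x)-t\ \text{ for some } t\in\mathbb R_+^d \text{ with } t\cdot x=0.\tag{1}$$
Let $T=\nabla c(X)-U$ be the vector of multipliers. The bunching point of CCGN is replaced by the faces
$$F_j=\{x: x_j=0,\ x_i>0\text{ for }i\ne j\},$$
with closures $\bar F_j$. An interior bundle $x$ is chosen by the single type $\nabla c(x)$. A bundle $x\in F_j$ is chosen by all the types $\nabla c(x)-te_j$ with $t\ge0$. We call the one with $t=0$ *marginal*.

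Let $S=Q^{-1}$, and define the *substitution vector*
$$a_j(x)=S(x)e_j/S_{jj}(x),$$
with entries $a_{ij}=S_{ij}/S_{jj}$. If a person is made to take slightly more of treatment $j$ and re-optimizes the others, her bundle moves in the direction $a_j$.

### 2.1 Marginal effects and selection bias

Define
$$m(x)=G(x,\nabla c(x)),\quad m_Z(x)=\zeta(\nabla c(x)),\quad f(x)=f_U(\nabla c(x))\det Q(x).\tag{2}$$
In the interior, these are $\mathbb E[Y|X=x]$, $\mathbb E[Z|X=x]$ and the density of $X$. By continuity, they are identified on all of $\mathbb R^d_+$.

The vector of average marginal effects is $\mathrm{AME}(x)=\nabla_xG(x,u)|_{u=\nabla c(x)}$. It refers to those who choose $x$ or, on the boundary, to those who marginally do so. The chain rule gives
$$\nabla m(x)=\mathrm{AME}(x)+\mathrm{SB}(x),\qquad \mathrm{SB}(x)=Q(x)\nabla_uG(x,\nabla c(x)),\tag{3}$$
where $\mathrm{SB}$ is the vector of selection biases.

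## 3 Identification on the bunching faces

### 3.1 Recovering selection among the bunchers

For $x\in F_j$ and $t\geq0$, let
$$\omega_j(x,t)=\big(G(x,u),\zeta(u)\big)\big|_{u=\nabla c(x)-te_j}-\big(m(x),m_Z(x)\big).$$
This compares the mean of $W$ for a buncher with multiplier $t$ to its mean for the marginal buncher.

**Assumption 2.** *The following hold:*

*(i) The law of $\epsilon=W-\mathbb E[W|U]$ given $U$ depends on $U$ only through $X$. It is weakly continuous in $x\in\mathbb R^d_+$, and for each $x$ its characteristic function is nonzero on a dense set.*

*(ii) For each $j$ and almost every $x\in F_j$, we have $\partial_t\omega_j(x,0)\ne0$, and $\inf_{t\ge\delta}|\omega_j(x,t)|>0$ for all $\delta>0$.*

Part (i) is the counterpart of CCGN's deconvolution assumption. The components of $\epsilon$ may be dependent, so $Z$ need not be excluded from the outcome. Part (ii) replaces their sign restriction. It says that committed abstainers do not look exactly like marginal abstainers in the outcome and all the covariates at once.

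To remove the unknown units of $t$, we index bunchers by rank. Let
$$\Lambda_j(x,t)=S_{jj}(x)\det Q(x)\int_0^tf_U(\nabla c(x)-t'e_j)\,dt'.$$
This is the mass of bunchers at $x$ with multiplier at most $t$, per unit area of the face. The observed density of $X$ on $F_j$ is $p_j(x)=\Lambda_j(x,\infty)$. Define the *selection curve* $q_j=(q_j^Y,q_j^Z)$ by
$$q_j(x,\Lambda_j(x,t))=\omega_j(x,t).$$

**Lemma 1.** *Let Assumptions 1 and 2 hold. For almost every $x\in F_j$, the law $\nu_x$ of $\omega_j(x,T_j)$ given $X=x$ is identified by*
$$\mathbb E[e^{\mathbf i\xi\cdot W}|X=x]=\int e^{\mathbf i\xi\cdot y}\,\nu_x(dy)\cdot\lim_{x'\to x}\mathbb E[e^{\mathbf i\xi\cdot W}|X=x'],\tag{4}$$
*where $x'$ is interior. For all small $\lambda\ge0$, $q_j(x,\lambda)$ is the only point $y$ in the support of $\nu_x$ such that $p_j(x)\,\nu_x\{y':|y'|\le|y|\}=\lambda$.*

In particular, the data identify
$$b_j(x)=(b_j^Y,b_j^Z)(x):=-f(x)\,\partial_\lambda q_j(x,0).$$

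**Remark 3.1.** With one treatment and no covariates, $b_1$ is the signed density ratio in CCGN's Theorem 3.1. The density of $\nu_x$ in that ratio is a one-sided limit at a jump. Symmetric Fourier inversion at the jump, as in their Lemma 2, returns half of this limit for a piecewise smooth density. Working with $q_j$ avoids the issue.

### 3.2 Identifying the substitution vector and the effect along it

For a covariate, the whole regression slope is selection. Comparing that slope with $b_j^Z$ reveals the direction in which the bunchers are spread out. Let $J_Z$ be the Jacobian of $m_Z$.

**Assumption 3.** *For each $j$ and almost every $x\in F_j$, the columns of $J_Z(x)$ other than the $j$th are linearly independent.*

This condition concerns observables only. With smoking and drinking, it asks for one covariate, such as maternal height, whose mean varies with smoking among very light drinkers and with drinking among very light smokers.

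**Theorem 3.1.** *Under Assumptions 1–3, $a_j$ is identified on $\bar F_j$ by the equations $J_Za_j=b_j^Z$ and $a_{jj}=1$. The effect $\tau_j:=a_j\cdot\mathrm{AME}$ is identified on $\bar F_j$ as*
$$\tau_j(x)=a_j(x)\cdot\nabla m(x)-b_j^Y(x).\tag{5}$$
*Consequently, the whole vector $\mathrm{AME}(0)$ is identified.*

Thus bunching in alcohol identifies the effect of a first drink together with the change in smoking that it induces.

**Remark 3.2.** One might instead apply the one-treatment formula with the other treatments as controls. By (3) and (5), this yields
$$\partial_jm-b_j^Y=\mathrm{AME}_j-\sum_{i\ne j}a_{ij}\,\mathrm{SB}_i,$$
which is contaminated by selection into the other treatments.

## 4 Identification away from the bunching faces

### 4.1 Additive effects

A mother who abstains from alcohol may smoke any amount. Equation (5) therefore carries information about smoking at every dose.

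**Theorem 4.1.** *Maintain Assumptions 1–3, and that $\mathrm{AME}_i(x)=\beta_i(x_i)$ for each $i$. If $a_{ij}(te_i)\ne0$ for some $j\ne i$, then $\beta_i(t)$ is identified as*
$$\beta_i(t)=\frac{\tau_j(te_i)-\sum_{l\ne i}a_{lj}(te_i)\,\mathrm{AME}_l(0)}{a_{ij}(te_i)}.\tag{6}$$
*If $S_{ij}\equiv0$ for all $j\ne i$, then $\beta_i(t)$ is not identified at any $t>0$.*

Only first derivatives enter (6). The hypothesis allows some selection on gains, since the mean effect of a cigarette may differ between those who choose to smoke a lot and those who choose to smoke little.

**Example 4.1.** Let $x_1$ be smoking and $x_2$ drinking, with $c(x)=(x_1^2+x_2^2)/2-\kappa x_1x_2$ and $0<|\kappa|<1$. Then $a_1=(1,\kappa)$ and $a_2=(\kappa,1)$, so
$$\tau_1(0,t)=\beta_1(0)+\kappa\beta_2(t),\qquad \tau_2(t,0)=\kappa\beta_1(t)+\beta_2(0).$$
At $t=0$, these equations give $\beta_1(0)$ and $\beta_2(0)$. The nondrinkers then trace out the effect of smoking, and the nonsmokers trace out the effect of drinking.

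### 4.2 The identified set

To allow interactions, we use higher derivatives of the selection curve.

**Assumption 4.** *$G(x,u)=g(x)+s(u)$ with $g(0)=0$, and the functions $c,g,s,\zeta,f_U$ are smooth.*

Here $g(x)=\mathbb E[Y(x)-Y(0)]$ is the dose–response function and $s$ is the selection function. Individual effects may be random, but their mean does not vary with tastes. Let
$$D_j=\sum_iS_{ij}(x)\,\partial_i.$$
In the coordinates $u=\nabla c(x)$, this operator is $\partial/\partial u_j$. In particular, the $D_j$ commute.

**Theorem 4.2.** *Let Assumptions 1–4 hold, and let $h$ be smooth on $\mathbb R_+^d$ with $h(0)=0$. The following are equivalent:*

*(i) Some structure satisfying Assumptions 1–4, with dose–response function $g+h$, generates the same law of $(X,W)$.*

*(ii) $D_jh$ is flat on $\bar F_j$ for every $j$.*

*(iii) $h\circ\chi$ is smooth on $\mathbb R^d$.*

The alternative structure in (i) may have different preferences and a different distribution of tastes. The one built from (iii) in the proof changes neither, and it preserves the law of $(U,X,W)$. The identified set would therefore be the same if tastes were observed and preferences known.

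Any smooth $h$ with compact support in the interior satisfies (ii), so some restriction on $g$ is needed. We now show how weak it can be.

### 4.3 Effects with interactions

Let $d\ge2$, and let $\mathcal A$ be a family of subsets of $\{1,\dots,d\}$ chosen by the researcher. Let $\mathcal G(\mathcal A)$ be the set of functions
$$\sum_{A\in\mathcal A}g_A(x_A),$$
where each $g_A$ is an arbitrary smooth function of the doses in $A$. The *neighbors* of treatment $i$ are the treatments that change its marginal utility:
$$N_i=\{l\ne i: Q_{il}\not\equiv0\}.$$

**Assumption 5** (Preferences). *The function $c$ is real analytic, and each off-diagonal entry of $Q$ is either identically zero or never zero on $\mathbb R_+^d$. Moreover, one of the following holds:*

*(a) All off-diagonal entries are nonpositive (complements).*

*(b) All off-diagonal entries are nonnegative (substitutes).*

*(c) $c$ is quadratic (linear demand), with any pattern of signs.*

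Analyticity is required only of the true utility function. It is not required of $g$, $s$ or $f_U$, or of any part of a rival structure.

**Theorem 4.3.** *Maintain Assumptions 1–4 and $g\in\mathcal G(\mathcal A)$, and let the true $c$ satisfy Assumption 5. If*
$$\{i\}\cup N_i\not\subset A\quad\text{for every } i \text{ and every } A\in\mathcal A,\tag{7}$$
*then $g$ is identified on all of $\mathbb R_+^d$. Conversely, if (7) fails in case (a), the identified set for $g$ is infinite-dimensional.*

**Corollary 4.1.** *In the setting of Theorem 4.3, let $\mathcal A$ consist of all sets of $r$ treatments. Then $g$ is identified if every treatment has at least $r$ neighbors, and in case (a) only if this holds. For $r\le2$, analyticity of $c$ can be dropped.*

When all pairs are neighbors, we may take $r=d-1$. The sole restriction on the smooth function $g$ is then
$$\partial_1\partial_2\cdots\partial_d\,g=0.$$
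With five treatments, for example, $g$ may be a sum of five unknown functions of four doses each.

The proof moves outward from the origin to the axes, then to the coordinate planes, and so on. On each of these sets, Theorem 4.2 turns derivatives pointing away from the set into derivatives along it. The excluded interaction then becomes a partial differential equation within the set, whose boundary values come from the previous step. At most $d-1$ derivatives of the selection curve in $\lambda$ are used.

**Remark 4.1.** One derivative is not enough once interactions are allowed. If $c(x)=x'Qx/2$, then $D_jc=x_j$ vanishes on $\bar F_j$, so $g$ and $g+c$ have the same $\tau_j$. This reflects the envelope theorem: $c(X)$ equals indirect utility, which has no kink in tastes.

### 4.4 Identification without covariates

Covariates served only to determine how the bunchers are spread out. With linear demand, the outcome can do this itself. Suppose that there is no $Z$. For $i\ne j$, define the identified functions
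$$\rho_{ij}=\partial_i\partial_jm+\partial_ib_j-b_j\,\partial_i\log f\quad\text{on }F_j.$$

**Proposition 4.1.** *Maintain Assumptions 1, 2 and 4 with $W=Y$, quadratic $c$ and $g\in\mathcal G(\mathcal A)$. Suppose that (7) holds. Suppose also that, for each $j$, no nontrivial linear combination of $\{\rho_{ij}\}_{i\ne j}$ coincides on $F_j$ with $\partial_jh$ for an $h\in\mathcal G(\mathcal A)$. Then $a_1,\dots,a_d$ and $g$ are identified from the law of $(X,Y)$.*

For additive $g$, the rank condition says that no nontrivial combination of the $\rho_{ij}$ is constant. It holds, for instance, if $U$ is normal and $s$ is linear with no zero coefficient. In that case $b_j$ is a nonzero constant, and $(\rho_{ij})_{i\neq j}$ is an invertible affine function of $x_{-j}$.

## 5 Concluding remarks

With one treatment and smooth selection, bunching is informative only at the mass point. With several jointly chosen treatments, the bunching faces reach every dose of every treatment. The whole dose–response function is then identified when the treatments interact more widely in preferences than in the outcome, in the sense of (7).

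Our results concern identification only. Estimation requires deconvolution near a boundary, and (6) will be imprecise when substitution is weak. We also leave open whether analyticity of $c$ can be dropped for $r\ge3$, and what the exact counterpart of (7) is for substitutes.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

By (1), the map $(x,t)\mapsto\nabla c(x)-te_j$ is a $C^1$ bijection from $F_j\times[0,\infty)$ onto $\chi^{-1}(F_j)$. Its Jacobian determinant has absolute value $\det Q_{-j,-j}=S_{jj}\det Q$. Hence $(X_{-j},T_j)$ has density $\partial_t\Lambda_j>0$ on the event $\{X\in F_j\}$, and $0<p_j<\infty$ almost everywhere.

Given $X=x\in F_j$,
$$W=(m(x),m_Z(x))+\omega_j(x,T_j)+\epsilon,$$
with $\epsilon$ independent of $T_j$. Given an interior $X=x'$, we have $W=(m(x'),m_Z(x'))+\epsilon$. Weak continuity gives (4). This determines the characteristic function of $\nu_x$ on a dense set, and hence everywhere.

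Fix $x$ as in Assumption 2(ii) and write $\omega=\omega_j(x,\cdot)$. Since $\frac d{dt}|\omega|^2=2t|\omega'(0)|^2+o(t)$, the norm $|\omega|$ is strictly increasing on some $[0,\delta]$. Let $R=\inf_{t\ge\delta}|\omega(t)|>0$, and let $t_0\in(0,\delta]$ solve $|\omega(t_0)|=R$.

The support points of $\nu_x$ with norm below $R$ are exactly the $\omega(t)$ with $t<t_0$. For these,
$$p_j(x)\,\nu_x\{|y'|\le|\omega(t)|\}=\Lambda_j(x,t).$$
For $|y|\ge R$, the corresponding mass is at least $\Lambda_j(x,t_0)$. Since $\Lambda_j(x,\cdot)$ is strictly increasing, the claim holds for $\lambda<\Lambda_j(x,t_0)$. ∎

### A.2 Proof of Theorem 3.1

We have $\partial_t\Lambda_j(x,0)=S_{jj}f$ and $\partial_t\omega_j(x,0)=-(\partial_{u_j}G,\partial_j\zeta)$, evaluated at $u=\nabla c(x)$. Thus
$$b_j=(\partial_{u_j}G,\partial_j\zeta)/S_{jj},$$
which extends continuously to $\bar F_j$. Since $Qa_j=e_j/S_{jj}$, equations (2) and (3) give $J_Za_j=b_j^Z$ and $a_j\cdot\mathrm{SB}=b_j^Y$.

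By Assumption 3, the first equation and $a_{jj}=1$ determine $a_j$ almost everywhere on $F_j$, and by continuity on $\bar F_j$. The second gives (5). Finally, the origin lies in every $\bar F_j$, and $a_1(0),\dots,a_d(0)$ form a basis because $S(0)$ is invertible. ∎

### A.3 Observationally equivalent structures

**Lemma 2.** *Let Assumption 1 hold. If $h$ is $C^1$ and $D_jh=0$ on $\bar F_j$ for every $j$, then $h\circ\chi$ is $C^1$, with $\partial_i(h\circ\chi)=(D_ih)\circ\chi$.*

*Proof.* Let the types $u,u'$ have choices $x,x'$ and multipliers $t,t'$. Since $(t'-t)\cdot(x'-x)\le0$,
$$(u'-u)\cdot(x'-x)\ge(\nabla c(x')-\nabla c(x))\cdot(x'-x).$$
Superlinearity of $c$ makes $\chi$ bounded on bounded sets. As $Q$ is continuous and positive definite, the display shows that $\chi$ is locally Lipschitz. Hence, as $u'\to u$,
$$x'-x=S(x)(u'-u+t'-t)+o(|u'-u|),$$
and so
$$h(x')-h(x)=\sum_jD_jh(x)\,(u_j'-u_j+t_j'-t_j)+o(|u'-u|).$$
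If $x_j>0$, then $t_j=t_j'=0$ for $u'$ near $u$. If $x_j=0$, then $D_jh(x)=0$. The multipliers therefore drop out, which gives the stated continuous derivative. ∎

Whenever $h$ and $h\circ\chi$ are $C^1$, we may define new potential outcomes
$$\tilde Y(x)=Y(x)+h(x)-h(\chi(U)).\tag{8}$$
This leaves $(U,X,W)$, $\epsilon$ and each $\omega_j$ unchanged. It therefore preserves Assumptions 1–3, and it adds $\nabla h$ to $\mathrm{AME}$.

### A.4 Proof of Theorem 4.1

For $j\ne i$, the point $te_i$ lies in $\bar F_j$. There,
$$\tau_j=a_{ij}\beta_i(t)+\sum_{l\ne i}a_{lj}\beta_l(0).$$
This gives (6), whose right-hand side is identified by Theorem 3.1.

If $S_{ij}\equiv0$ for all $j\ne i$, take $h(x)=\eta(x_i)$ with $\eta$ smooth and $\eta'(0)=0$. Lemma 2 applies, and (8) replaces $\beta_i$ by $\beta_i+\eta'$. ∎

### A.5 Proof of Theorem 4.2

**(ii) implies (iii).** If $h$ satisfies (ii), so does each $D_ih$, because $D_jD_ih=D_iD_jh$. Repeated use of Lemma 2 shows that $h\circ\chi$ is smooth.

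**(iii) implies (i).** Use (8), which replaces $(g,s)$ by $(g+h,\,s-h\circ\chi)$.

**(i) implies (ii).** Extend $c$ and $g$ smoothly past the boundary. Then (2) extends $m$, $m_Z$ and $f$. Their derivatives at boundary points are limits from the interior, so they are identified. The curve $q_j$ is jointly smooth. By Lemma 1 and continuity, every $\partial_\lambda^\ell q_j(\cdot,0)$ is identified on $F_j$.

Fix $j$, and let $t(x,\cdot)$ be the inverse of $\Lambda_j(x,\cdot)$. For $x\in F_j$ and small $\lambda$, the inverse function theorem defines a smooth $\gamma(x,\lambda)$ by
$$\nabla c(\gamma)=\nabla c(x)-t(x,\lambda)e_j,\qquad\gamma(x,0)=x.\tag{9}$$
This is the latent bundle of the buncher of rank $\lambda$, the analogue of CCGN's $X^*$. It satisfies
$$f(\gamma)\det\Gamma=1,\tag{10}$$
$$m_Z(\gamma)-m_Z(x)=q_j^Z(x,\lambda),\tag{11}$$
$$g(\gamma)-g(x)=m(\gamma)-m(x)-q_j^Y(x,\lambda),\tag{12}$$
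where $\Gamma$ has $i$th column $\partial_{x_i}\gamma$ for $i\ne j$ and $j$th column $-\partial_\lambda\gamma$.

Equations (11) and (12) follow from the definitions. For (10), differentiate (9). The columns of $Q(\gamma)\Gamma$ are $Q(x)e_i-(\partial_{x_i}t)e_j$ for $i\neq j$, and $(\partial_\lambda t)e_j$. Its determinant is therefore $(\partial_\lambda t)\det Q_{-j,-j}(x)=1/f_U(\nabla c(\gamma))$, which is (10).

We claim that $\gamma^{(\ell)}:=\partial_\lambda^\ell\gamma(\cdot,0)$ is identified on $F_j$ for every $\ell$. This is clear for $\ell=0$. Suppose that it holds at all orders below $\ell$.

Apply $\partial_\lambda^{\ell-1}$ to (10) at $\lambda=0$. There the columns $i\ne j$ of $\Gamma$ equal $e_i$, so the only term containing $\gamma^{(\ell)}$ is $-f(x)\gamma_j^{(\ell)}$. The other terms involve derivatives of $f$, lower-order coefficients, and derivatives of those coefficients along $F_j$. All of these are identified, and hence so is $\gamma_j^{(\ell)}$.

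Applying $\partial_\lambda^\ell$ to (11) similarly identifies $J_Z\gamma^{(\ell)}$. Assumption 3 and continuity give the remaining coordinates, proving the claim.

By (12), the Taylor series of $\lambda\mapsto g(\gamma(x,\lambda))-g(x)$ at zero is identified too. The two structures in (i) share this series and that of $\gamma$. Therefore $h(\gamma(x,\lambda))-h(x)$ vanishes to infinite order at $\lambda=0$.

Reparametrize $\gamma$ by $t$. Then (9) gives $\partial_t\gamma=-S(\gamma)e_j$, so $D_j^\ell h=0$ on $F_j$ for all $\ell\ge1$. Since $S_{jj}>0$, the pair $(x_{-j},t)$ is a system of local coordinates, in which $D_j=-\partial_t$ and the face is $\{t=0\}$. Thus $D_jh$ is flat on $F_j$, and by continuity on $\bar F_j$. ∎

The same argument, stopped at $\ell=k$, uses only $k$ derivatives of $q_j$ in $\lambda$ and shows that $D_jh$ is $(k-1)$-flat.

### A.6 Proof of Theorem 4.3

We use Holmgren's theorem in the following form (Hörmander, 1990, Theorem 8.6.5). Let $P$ be a linear differential operator of order at least one with real analytic coefficients, and let $PH=0$ near $x^0$. Let $\varphi$ be a smooth real function such that the principal symbol of $P$ is nonzero at $(x^0,\nabla\varphi(x^0))$. If $H$ vanishes near $x^0$ on $\{\varphi<\varphi(x^0)\}$, then it vanishes in a neighborhood of $x^0$.

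**Sufficiency.** Let $h\in\mathcal G(\mathcal A)$ be the difference between a rival dose–response function and $g$, and put $k=d-1$. Then $h(0)=0$, and $D_jh$ is $(k-1)$-flat on $\bar F_j$ by Theorem 4.2. By (7),
$$\partial_i\partial_{N_i}h=0\quad\text{for every }i.\tag{13}$$
For $B\subset\{1,\dots,d\}$, let
$$E_B=\{x\in\mathbb R_+^d: x_l=0\text{ for }l\notin B\}.$$
We show by induction on $|B|$ that $h$ is $k$-flat on $E_B$. The case $|B|=d$ gives $h=0$.

For $B=\emptyset$, the claim follows from $h(0)=0$ and the identity $\partial_lh=\sum_jQ_{lj}D_jh$. Now let $B\ne\emptyset$ and suppose that the claim holds for its proper subsets. Then $h$ is $k$-flat on the relative boundary of $E_B$. Write $H=h|_{E_B}$.

*Step 1: Derivatives in the directions outside $B$.* For $l\notin B$, let $w_l=Q_{BB}^{-1}Q_{Bl}$ and $V_l=w_l\cdot\nabla_B$. Then
$$\partial_lh-V_lh=\sum_j\big(Q_{lj}-Q_{lB}Q_{BB}^{-1}Q_{Bj}\big)D_jh.$$
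The coefficients with $j\in B$ vanish, and $E_B\subset\bar F_j$ for $j\notin B$. So $\partial_lh-V_lh$ is $(k-1)$-flat on $E_B$.

For multi-indices $\alpha$ supported outside $B$, define operators by
$$P_0=1,\qquad P_{\alpha+e_l}=P_\alpha V_l+[\partial_l,P_\alpha],$$
adding indices in a fixed order. Each $P_\alpha$ differentiates only in $x_B$, has order at most $|\alpha|$, and has analytic coefficients near $E_B$. Its symbol of order $|\alpha|$ is $\prod_l(w_l\cdot\xi)^{\alpha_l}$. The identity
$$\partial^{\alpha+e_l}h-P_{\alpha+e_l}h=\partial_l(\partial^\alpha h-P_\alpha h)+P_\alpha(\partial_lh-V_lh)$$
shows inductively that $\partial^\alpha h-P_\alpha h$ is $(k-|\alpha|)$-flat on $E_B$. Hence
$$\partial^\alpha h=P_\alpha H\quad\text{on }E_B,\qquad|\alpha|\le k.\tag{14}$$
In particular, it suffices to prove that $H=0$.

*Step 2: An equation for $H$.* Choose $i\in B$ and let $M=N_i\setminus B$. By (13), $\partial_B\partial_Mh=0$. Integrate this within $E_B$ from $x_b=0$, successively for each $b\in B$. Every initial value is a derivative of $h$ of order at most $k$ on the relative boundary, and so it vanishes. Thus $\partial_Mh=0$ on $E_B$.

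If $M=\emptyset$, we are done. Otherwise (14) gives $PH=0$, where $P$ has principal symbol $\prod_{l\in M}(w_l\cdot\xi)$. Extend $H$ by zero to $\mathbb R^B$. The extension is $C^k$ because $H$ is $k$-flat on the relative boundary. Since $|M|\le k$, it solves $PH=0$ on a neighborhood of $E_B$ in $\mathbb R^B$.

*Step 3: Uniqueness.* We construct a function $\varphi$, smooth near $E_B$, that tends to infinity as $|x|\to\infty$ in $E_B$ and has $V_l\varphi\ne0$ on $E_B$ for all $l\in M$.

In cases (a) and (b), take $\varphi=\sum_{b\in B}\exp(\partial_bc)$. Since $V_l\partial_bc=Q_{bl}$ for $b\in B$,
$$V_l\varphi=\sum_{b\in B}e^{\partial_bc}\,Q_{bl}.$$
The terms share a weak sign and the term $b=i$ is nonzero, so the sum is nonzero. Convexity gives $x\cdot\nabla c(x)\ge c(x)-c(0)$. Hence, on $E_B$,
$$\max_{b\in B}\partial_bc(x)\ge\frac{c(x)-c(0)}{\sum_bx_b}\to\infty.$$

In case (c), the $w_l$ with $l\in M$ are constant, and they are nonzero because $Q_{il}\ne0$. Take $\varphi=\theta\cdot x_B$, where $\theta$ has positive entries and is orthogonal to none of them.

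If $H\not\equiv0$, then $\varphi$ attains its minimum over the closed set $\operatorname{supp}H\subset E_B$ at some $x^0$. The principal symbol of $P$ at $(x^0,\nabla\varphi(x^0))$ is $\prod_{l\in M}V_l\varphi(x^0)\ne0$. By Holmgren's theorem, $H$ vanishes near $x^0$, contradicting $x^0\in\operatorname{supp}H$. This completes the induction.

**Necessity.** Suppose that (a) holds and $\{i\}\cup N_i\subset A\in\mathcal A$. Let $\eta$ be any smooth function vanishing on $(-\infty,\partial_ic(0)]$, and put $h=\eta\circ\partial_ic$. Then $h(0)=0$, and $h$ depends only on $x_A$.

If $\chi_i(u)>0$, then $\partial_ic(\chi(u))=u_i$. If $\chi_i(u)=0$, then (1) and (a) give $u_i\le\partial_ic(\chi(u))\le\partial_ic(0)$. In both cases $h(\chi(u))=\eta(u_i)$, which is smooth in $u$. By Theorem 4.2, $g+h$ lies in the identified set. Since $\partial_ic(te_i)\to\infty$ as $t\to\infty$, the linear map $\eta\mapsto h$ is injective. ∎

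### A.7 Proof of Corollary 4.1

For this family $\mathcal A$, condition (7) says that $|N_i|\ge r$ for all $i$. It remains to remove analyticity when $r\le2$. Analyticity was used only to apply Holmgren's theorem.

In Step 2 we may now take any $M\subset N_i\setminus B$ with $|M|=\max\{0,r+1-|B|\}$. Such a set exists, and $\partial_B\partial_Mh=0$ because $|B\cup M|>r$. For $r\le2$, either $|B|=1$ or $|M|\le1$.

If $M=\emptyset$, Step 2 already gives $H=0$. If $|B|=1$, then $PH=0$ is an ordinary differential equation with nonvanishing leading coefficient. If $M=\{l\}$, it says that $H$ is constant along the flow of $V_l$, which crosses the level sets of $\varphi$. In both of these cases the conclusion of Holmgren's theorem holds with smooth coefficients. ∎

### A.8 Proof of Proposition 4.1

Fix $j$. Write $a=a_j$, which is constant, and let $\partial_a=a\cdot\nabla$ and $\sigma=m-g=s\circ\nabla c$. Setting $v=S_{jj}t$ in (9), we obtain
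$$\gamma=x-va,\qquad\lambda=\int_0^vf(x-v'a)\,dv',\qquad q_j=\sigma(x-va)-\sigma(x).\tag{15}$$
Differentiating at $\lambda=0$ gives
$$b_j=\partial_a\sigma,\qquad f^2\,\partial_\lambda^2q_j=\partial_a^2\sigma-b_j\,\partial_a\log f.$$
On $F_j$ we also have $\partial_a^2\sigma=\partial_j\partial_a(m-g)+\sum_{i\ne j}a_{ij}\partial_ib_j$. Therefore
$$f^2\,\partial_\lambda^2q_j-\partial_j^2m+b_j\,\partial_j\log f=\sum_{i\ne j}a_{ij}\rho_{ij}-\partial_j\partial_ag.$$
The left-hand side is identified. For a rival structure with substitution vector $\tilde a$ and dose–response function $\tilde g$, it follows that
$$\sum_{i\ne j}(a_{ij}-\tilde a_{ij})\rho_{ij}=\partial_j(\partial_ag-\partial_{\tilde a}\tilde g)\quad\text{on }F_j.$$
Since $\partial_ag-\partial_{\tilde a}\tilde g\in\mathcal G(\mathcal A)$, the rank condition forces $\tilde a=a$.

Equation (15) now identifies the Taylor series of $\gamma$ in $\lambda$, which was the only use of covariates in Section A.5. Hence $D_j(\tilde g-g)$ is flat on $\bar F_j$ for every $j$. The sufficiency argument of Section A.6, in case (c), gives $\tilde g=g$. ∎
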